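# A Short Proof of the Continuous Oracle Inequality for Bilevel DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the continuous oracle inequality of Shen, Lin and Wang for group distributionally robust learning with validation-tuned hyperparameters. One comparison of saddle points controls the dependence of the trained model on both the data and the hyperparameters. One rescaling step controls the validation error, and one covariance estimate controls the training error. The resulting bound is term by term at most the original explicit bound. It also yields the $1/(\lambda\eta n)$ stability gap announced in their main theorem.

## 1 Introduction

A model with small average loss can still fail on a small subpopulation. Group distributionally robust optimization (GDRO; Sagawa et al., 2020) responds by training against an adversary who reweights the groups. The outcome depends on how the model and the adversary are regularized, and bilevel methods select these hyperparameters from a continuum using held-out data (Shen, He, Wang and Lin, 2026).

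Shen, Lin and Wang (2026), henceforth SLW, support this practice with an oracle inequality. It appears as their Theorem 2.1, with explicit versions in their Theorem F.5 and Corollary F.6. Their proof eliminates the adversary through Danskin's theorem and a simplex projection. It then estimates gradient shifts separately for the data and for each hyperparameter, and bounds the validation error through Rademacher complexity and a chaining theorem. This prompts a question:

> *How much of this machinery does the oracle inequality need?*

We answer with three short lemmas.

1. **We keep the adversary.** Adding the optimality inequalities of two saddle points gives uniform stability and Lipschitz continuity together, without gradients or projections (Lemma A.1).
2. **We bound the validation error by half of itself plus a union bound.** A small piece of a Lipschitz family, centered and doubled, is a family of the same kind. One net therefore suffices, without symmetrization or a sum over scales (Lemma A.3).
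3. **We bound the training error through one covariance.** This also removes a factor of the sample size from the variance in SLW's bound (Lemma A.4).

The only substantial results we quote are the minimax theorem and McDiarmid's inequality.

## 2 Bilevel Tuning for GDRO

### 2.1 The Lower and Upper Levels

There are $G$ groups with distributions $\mathcal D_1,\dots,\mathcal D_G$. For a loss $\ell$, write
$$L_g(W)=\mathbb E_{z\sim\mathcal D_g}\ell(W,z),\qquad L^{\rm worst}(W)=\max_gL_g(W).$$
Let $n$ and $m$ be the smallest group sizes in the training and validation sets.

The hyperparameter is $\psi=(\lambda,\eta,\boldsymbol\epsilon)$. Group $g$ is trained with a loss $\ell^{\epsilon_g}\ge\ell$, where $\ell^0=\ell$. GDRO is the case $\boldsymbol\epsilon=0$. In the hierarchical variant Bi-HDRO, $\ell^\epsilon$ is the largest loss over feature perturbations of norm at most $\epsilon$.

Let $F_g(W)$ be the training average of $\ell^{\epsilon_g}$ on group $g$, and let $L^{\rm val}_g(W)$ be the validation average of $\ell$. Let $u$ be the uniform vector in the simplex $\Delta_G$, and put
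$$\Phi_\psi(W,q)=\sum_{g=1}^Gq_gF_g(W)-\frac\eta2\|q-u\|^2+\frac\lambda2\|W\|^2. \tag{1}$$
The two levels are
$$\widehat W_\psi=\arg\min_{\|W\|\le B}\max_{q\in\Delta_G}\Phi_\psi(W,q),\qquad \hat\psi\in\arg\min_{\psi\in\Psi}\max_gL_g^{\rm val}(\widehat W_\psi).$$

### 2.2 Generalization Theory

We use SLW's assumptions, listed in Appendix A.1. The losses are convex, $L$-Lipschitz and bounded by $M$. The set $\Psi$ has $k$ tuned coordinates and diameter at most $R$, and $\psi\mapsto\widehat W_\psi$ is $\rho$-Lipschitz.

**Theorem 2.1 (Continuous Oracle Inequality).** *Fix $\|W^*\|\le B$ and $\delta\in(0,1)$, and put $x=\log(4G/\delta)$. For Bi-HDRO, suppose that $(\lambda,\eta,0)\in\Psi$ whenever $(\lambda,\eta,\boldsymbol\epsilon)\in\Psi$. With probability at least $1-\delta$,*
$$
\begin{aligned}
L^{\rm worst}(\widehat W_{\hat\psi})\le{}&L^{\rm worst}(W^*)+\underbrace{2M\sqrt{\frac{2x}n}+2M\sqrt{\frac{2x}m}}_{\text{sampling}}+\underbrace{M\sqrt{\frac{8k}m\log\Big(9+\frac{4\rho RL}M\Big)}}_{\text{tuning}}\\
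&+\min_{\psi\in\Psi}\Bigg(\underbrace{\Big(1+\frac{\|W^*\|^2}2\Big)\lambda+\frac{3\eta}2}_{\text{bias}}+\underbrace{\frac{9ML(2L+M)\,x}{\lambda\eta n}}_{\text{stability}}\Bigg).
\end{aligned}
$$

This is SLW's Theorem 2.1 with explicit constants. We deduce it from Theorem A.5, which also implies their Theorem F.5 and Corollary F.6. Their bounds on $\rho$ are recovered in Corollary A.2 and Appendix A.5.

**Remark 2.2 (The Stability Term).** SLW's explicit bounds contain a fluctuation term of order at least $1/(\lambda\eta\sqrt n)$, so they do not directly give the $1/(\lambda\eta n)$ displayed in their Theorem 2.1. Our argument proves both forms.

**Remark 2.3 (Perturbation Radii).** The condition on zero radii holds in SLW's setting, where $\epsilon_g\in[0,1]$. Some such condition is implicit in any $O(\lambda+\eta)$ bias, because large radii can force $\widehat W_\psi=0$ for every $\lambda$ and $\eta$. Theorem A.5 covers arbitrary radii by including their contribution to the bias.

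## 3 Related Works

**Hyperparameter Tuning.** Feng and Simon (2019) prove oracle inequalities for validation when the fitted model is Lipschitz in its hyperparameters. The worst-group theorem, and its division into validation error, training error and bias, are due to SLW. We know of no other proof of it.

**Algorithmic Stability.** Bousquet and Elisseeff (2002) obtain tail bounds from uniform stability through McDiarmid's inequality, and SLW follow this route. Zhang et al. (2020, Lemma 1) establish the stability of strongly convex–strongly concave saddle points. The first estimate in Lemma A.1 is essentially theirs, here applied to hyperparameters as well as data.

Up to constants, Lemma A.4 is the tail bound of Feldman and Vondrák (2018). They prove it by exponentially weighted selection among many datasets. We tilt the law of a single observation instead, and obtain a differential inequality in the manner of Chatterjee (2007). Sharper bounds with longer proofs are given by Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026); they are not needed here.

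**Uniform Convergence.** The rate in Lemma A.3 is classical, and unrolling its recursion would give a chaining argument. Controlling a union of classes by concentration of their suprema is a known device (Maurer et al., 2014; Golowich et al., 2018). We combine it with the absorption step familiar from net bounds on operator norms (Vershynin, 2018, Section 4.4).

## 4 Conclusion

The oracle inequality follows from a saddle-point comparison, a rescaling and a covariance bound. As in SLW's main theorem, we take the encoder to be fixed and both levels to be solved exactly. Learned encoders and approximate solutions are natural next settings for these arguments.

## Appendix A. Proof of the Continuous Oracle Inequality

**Roadmap.** After the assumptions (A.1), we treat the lower level (A.2) and the validation error (A.3). We then prove the oracle inequality (A.4) and compute $\rho$ for Bi-HDRO (A.5). The textbook facts (H1)–(H4) are stated in A.6.

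### A.1 Setup and Assumptions

All norms are Euclidean, and the losses are measurable in $z$.

1. **Data.** The group sizes are fixed. All training and validation points are independent, and those of group $g$ have law $\mathcal D_g$.
2. **Losses.** On the ball $\{\|W\|\le B\}\subset\mathbb R^d$, the functions $\ell(\cdot,z)$ and $\ell^{\epsilon_g}(\cdot,z)$ are convex, $L$-Lipschitz and take values in $[-M,M]$.
3. **Search Space.** Viewed in its $k$ tuned coordinates, $\Psi$ is a compact subset of $\mathbb R^k$ of diameter at most $R$. On it, $\lambda\ge\lambda_{\min}>0$ and $\eta\ge\eta_{\min}>0$.
4. **Lipschitz Constant.** The number $\rho$ is any Lipschitz constant of $\psi\mapsto\widehat W_\psi$. It may depend on the training set.

By (H1), $\Phi_\psi$ has a saddle point. By strong convexity, its first component is $\widehat W_\psi$.

### A.2 Stability and Lipschitz Continuity

Define
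$$\kappa(\lambda,\eta)=\min\Big\{\frac1{2\sqrt{\lambda\eta}},\ \frac{\sqrt G\,L}{\lambda\eta}\Big\}.$$
The first entry leads to Theorem 2.1, and the second reproduces SLW's constants.

**Lemma A.1 (Perturbation of the Saddle Point).** *Let $\Phi,\Phi'$ have the form (1), possibly with different data and hyperparameters, and let their saddle points be $(W,q)$ and $(W',q')$. Suppose that both have regularization coefficients at least $\lambda$ and $\eta$, respectively. Suppose that on $\{W,W'\}\times\{q,q'\}$ the difference $D=\Phi'-\Phi$ is $\alpha$-Lipschitz in its first argument and $\gamma$-Lipschitz in its second. Then*
$$\|W-W'\|\le\alpha/\lambda+\kappa(\lambda,\eta)\,\gamma.$$

*Proof.* Put $a=\|W-W'\|$ and $b=\|q-q'\|$. Quadratic growth (H2) at the two saddle points gives
$$\lambda a^2\le[\Phi(W',q)-\Phi(W,q)]+[\Phi'(W,q')-\Phi'(W',q')], \tag{2}$$
$$\eta b^2\le[\Phi(W,q)-\Phi(W,q')]+[\Phi'(W',q')-\Phi'(W',q)].$$
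Their sum is
$$\lambda a^2+\eta b^2\le D(W,q')-D(W',q)\le\alpha a+\gamma b.$$
Let $s=a-\alpha/\lambda$. We may assume $s>0$, and then
$$0<\lambda s^2\le\lambda as\le b(\gamma-\eta b)\le\frac{\gamma^2}{4\eta}.$$
Hence $s\le\gamma/(2\sqrt{\lambda\eta})$ and $b\le\gamma/\eta$.

With $F=(F_g)_g$ the group losses in $\Phi$, the right side of (2) equals
$$\langle q-q',F(W')-F(W)\rangle+D(W,q')-D(W',q')\le\sqrt G\,Lab+\alpha a.$$
So also $s\le\sqrt G\,Lb/\lambda\le\sqrt G\,L\gamma/(\lambda\eta)$. ∎

**Corollary A.2 (Changing the Data or the Hyperparameters).**

*(a) Replacing one training point changes $\ell(\widehat W_\psi,z)$, for every $z$, by at most*
$$\beta_\psi:=\min\Big\{2M,\ \frac{2L}n\Big(\frac L\lambda+M\kappa(\lambda,\eta)\Big)\Big\}.$$

*(b) For fixed $\boldsymbol\epsilon$, one may take*
$$\rho=\frac L{\lambda_{\min}^2}+\frac{GLM}{\lambda_{\min}\eta_{\min}^2}.$$
*The first summand is absent if $\lambda$ is fixed.*

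*Proof.* (a) Replacing $z_0$ by $z_0'$ in group $g$, of size $n_g\ge n$, gives
$$D(W,q)=q_g\,[\ell^{\epsilon_g}(W,z_0')-\ell^{\epsilon_g}(W,z_0)]/n_g.$$
Apply Lemma A.1 with $\alpha=2L/n$ and $\gamma=2M/n$, and multiply by $L$. The bound $2M$ is automatic.

(b) Compare a saddle point $(W,q)$ with $(0,q)$ and with $(W,u)$. By (H2),
$$\lambda\|W\|^2\le L\|W\|,\qquad \eta\|q-u\|^2\le\langle q-u,F(W)\rangle\le\sqrt G\,M\|q-u\|.$$
Thus $\|W\|\le L/\lambda_{\min}$ and $\|q-u\|\le\sqrt G\,M/\eta_{\min}$ at every saddle point. For two hyperparameters,
$$D(W,q)=\tfrac{\lambda'-\lambda}2\|W\|^2-\tfrac{\eta'-\eta}2\|q-u\|^2.$$
Apply Lemma A.1 with the coefficients $\lambda_{\min},\eta_{\min}$ and with $\alpha=L|\lambda-\lambda'|/\lambda_{\min}$, $\gamma=\sqrt G\,M|\eta-\eta'|/\eta_{\min}$. ∎

### A.3 Uniform Convergence by Rescaling

**Lemma A.3 (Deviation of a Lipschitz Family).** *Let $z_1,\dots,z_m$ be i.i.d., and let $T\subset\mathbb R^k$ have diameter at most $R$. Let $f_\tau(z)\in[-M,M]$ be $K$-Lipschitz in $\tau\in T$. For $x>0$, with probability at least $1-e^{-x}$,*
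$$Z(f):=\sup_{\tau}\Big(\mathbb Ef_\tau-\frac1m\sum_{i=1}^mf_\tau(z_i)\Big)\le M\sqrt{\frac{8k}m\log\Big(9+\frac{4KR}M\Big)}+M\sqrt{\frac{2x}m}.$$

*Proof.* Put $r=KR+2M$, $N=(1+4r/M)^k=(9+4KR/M)^k$ and $\sigma=M/\sqrt m$. Call a family *admissible* if it is bounded by $M$ and is 1-Lipschitz in an index ranging over a subset of $\mathbb R^k$ of diameter at most $r$. Our family is admissible once its index is multiplied by $K$. Let $\mu\le2M$ be the supremum of $\mathbb EZ(f)$ over all admissible families.

Fix an admissible $f$ and a maximal $M/2$-separated set of its indices. This set has at most $N$ points, because the open balls of radius $M/4$ around them are disjoint and lie in a ball of radius $r+M/4$. For each such point $c$, let $Z_c$ be the supremum defining $Z(f)$ restricted to $\|\tau-c\|\le M/2$. By maximality, $Z(f)=\max_cZ_c$.

The family $2(f_\tau-f_c)$, indexed by $2\tau$ for $\|\tau-c\|\le M/2$, is again admissible. Indeed, it is bounded by $M$ and 1-Lipschitz, and its index set has diameter at most $2M\le r$. The deviation of the single function $f_c$ has mean zero, so
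$$\mathbb EZ_c\le\mu/2.$$
Replacing one observation changes $Z_c$ by at most $2M/m$. Hence (H3) gives, for $t>0$,
$$\mathbb Ee^{tZ(f)}\le\sum_c\mathbb Ee^{tZ_c}\le N\exp\Big(\frac{t\mu}2+\frac{t^2\sigma^2}2\Big).$$
Apply the mean bound in (H4) and take the supremum over $f$. This yields $\mu\le\mu/2+\sigma\sqrt{2\log N}$, that is, $\mu/2\le\sigma\sqrt{2\log N}$. The tail bound in (H4) now gives, with probability at least $1-e^{-x}$,
$$Z(f)\le\mu/2+\sigma\sqrt{2(\log N+x)}\le2\sigma\sqrt{2\log N}+\sigma\sqrt{2x}.\qquad∎$$

### A.4 The Oracle Inequality

**Lemma A.4 (Generalization of a Stable Rule).** *Let $S=(z_1,\dots,z_n)$ be i.i.d., and let $h_S(z)\in[-M,M]$ be measurable in $(S,z)$. Suppose that replacing one point of $S$ changes $h_S(z)$ by at most $\beta$, for every $z$. Put $\sigma^2=M^2/n+2M\beta+\beta^2$. For $x>0$, with probability at least $1-e^{-x}$,*
$$\Gamma:=\mathbb E_zh_S(z)-\frac1n\sum_{i=1}^nh_S(z_i)\le\beta+\sigma\sqrt{2x}.$$

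*Proof.* Write $\Gamma=\frac1n\sum_iU_i$ with $U_i=\mathbb E_zh_S(z)-h_S(z_i)$. Fix $i$ and all points other than $z_i$. Let $\mathbb E_t$ denote expectation over $z_i$ after its law is reweighted in proportion to $e^{t\Gamma}$.

If $S'$ has an independent copy $z_i'$ in place of $z_i$, then
$$\mathbb E_0U_i=\mathbb E_{z_i,z_i'}[h_S(z_i')-h_{S'}(z_i')]\le\beta.$$
As $z_i$ varies, $U_i$ stays in an interval of length $2M+\beta$. Every other $U_j$ stays in an interval of length $2\beta$, so $\Gamma$ stays in one of length $2\beta+2M/n$. A standard deviation is at most half the range, so Cauchy–Schwarz gives
$$\frac d{dt}\mathbb E_tU_i=\operatorname{Cov}_t(U_i,\Gamma)\le\Big(M+\frac\beta2\Big)\Big(\beta+\frac Mn\Big)\le\sigma^2.$$
Thus $\mathbb E_tU_i\le\beta+t\sigma^2$ for $t\ge0$. Clear the normalizing factor, integrate over the other points, and average over $i$:
$$\mathbb E[\Gamma e^{t\Gamma}]\le(\beta+t\sigma^2)\,\mathbb Ee^{t\Gamma}.$$
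This says $\frac d{dt}\log\mathbb Ee^{t\Gamma}\le\beta+t\sigma^2$. Hence $\mathbb Ee^{t\Gamma}\le e^{t\beta+t^2\sigma^2/2}$, and (H4) finishes the proof. ∎

Set $x=\log(4G/\delta)$ and $\sigma_\psi^2=M^2/n+2M\beta_\psi+\beta_\psi^2$. Define the tuning penalty and the bias by
$$P=M\sqrt{\frac{8k}m\log\Big(9+\frac{4\rho RL}M\Big)},$$
$$\Omega_\psi=\frac\lambda2\|W^*\|^2+\frac\eta2+\max_g\mathbb E_{z\sim\mathcal D_g}\big[\ell^{\epsilon_g}(W^*,z)-\ell(W^*,z)\big].$$
The last term of $\Omega_\psi$ vanishes when $\boldsymbol\epsilon=0$.

**Theorem A.5 (Oracle Inequality, General Form).** *Under Assumptions 1–4, fix $\|W^*\|\le B$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
\begin{aligned}
L^{\rm worst}(\widehat W_{\hat\psi})\le{}&L^{\rm worst}(W^*)+M\sqrt{\frac{2x}n}+2M\sqrt{\frac{2x}m}+P\\
&+\inf_{\psi\in\Psi}\big(\Omega_\psi+\beta_\psi+\sigma_\psi\sqrt{2x}\big).
\end{aligned}\tag{3}
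$$

*Proof.* Fix a deterministic $\psi\in\Psi$, and let $(\widehat W_\psi,\hat q)$ be the saddle point of $\Phi_\psi$.

**Step 1: Four Events per Group.** For each $g$, each of the following fails with probability at most $e^{-x}$:
$$
\begin{aligned}
&\text{(i)}&L_g(\widehat W_{\psi'})&\le L_g^{\rm val}(\widehat W_{\psi'})+P+M\sqrt{2x/m}\quad\text{for all }\psi'\in\Psi,\\
&\text{(ii)}&L_g^{\rm val}(\widehat W_\psi)&\le L_g(\widehat W_\psi)+M\sqrt{2x/m},\\
&\text{(iii)}&L_g(\widehat W_\psi)&\le F_g(\widehat W_\psi)+\beta_\psi+\sigma_\psi\sqrt{2x},\\
&\text{(iv)}&F_g(W^*)&\le\mathbb E_{z\sim\mathcal D_g}\ell^{\epsilon_g}(W^*,z)+M\sqrt{2x/n}.
\end{aligned}
$$
Conditionally on the training set, (i) is Lemma A.3 with $K=\rho L$, and (ii) is Hoeffding's inequality. Conditionally on the other groups, (iii) follows from Lemma A.4 for $h_S(z)=\ell(\widehat W_\psi,z)$, using Corollary A.2(a) and $\ell\le\ell^{\epsilon_g}$. Hoeffding's inequality also gives (iv). In each case, replacing the group's size by $m$ or $n$ only weakens the bound. All $4G$ events hold with probability at least $1-4Ge^{-x}=1-\delta$.

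**Step 2: The Upper Level.** By (i), the optimality of $\hat\psi$, and (ii),
$$L^{\rm worst}(\widehat W_{\hat\psi})\le L^{\rm worst}(\widehat W_\psi)+P+2M\sqrt{2x/m}.$$

**Step 3: The Lower Level.** Each vertex $e_g$ of the simplex satisfies $\|e_g-u\|\le1$. Therefore
$$F_g(\widehat W_\psi)-\frac\eta2\le\Phi_\psi(\widehat W_\psi,e_g)\le\Phi_\psi(W^*,\hat q)\le\max_jF_j(W^*)+\frac\lambda2\|W^*\|^2.$$
Together with (iii) and (iv), this gives
$$L^{\rm worst}(\widehat W_\psi)\le L^{\rm worst}(W^*)+M\sqrt{2x/n}+\Omega_\psi+\beta_\psi+\sigma_\psi\sqrt{2x}.$$

Steps 2 and 3 prove (3) with the bracket evaluated at $\psi$. The bracket is deterministic. Along a sequence on which it decreases to its infimum, the events that these bounds hold are nested, so their intersection has probability at least $1-\delta$. ∎

**Corollary A.6 (SLW's Explicit Bounds).** *Consider GDRO with $n^{\rm tr}$ training points in total. Put*
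$$\beta_{\rm DRO}=\frac{2L^2}{\lambda n}\Big(1+\frac{M\sqrt G}\eta\Big),\qquad\Sigma^2=4n^{\rm tr}\beta_{\rm DRO}^2+8M\beta_{\rm DRO}+\frac{4M^2}n,\qquad y=\frac{3\rho RL}M.$$
*Then (3) remains true with $\beta_\psi+\sigma_\psi\sqrt{2x}$ replaced by $\beta_{\rm DRO}+\Sigma\sqrt{x/2}$, and with $P$ replaced by*
$$24M\sqrt{k/m}\,\big(\sqrt{\log y}+2\sqrt{\log2}\big),$$
*whenever this expression is defined, that is, $y\ge1$.*

*Proof.* The second entry of $\kappa$ gives $\beta_\psi\le\beta_{\rm DRO}$, and hence $\sigma_\psi\le\Sigma/2$. Also $9+4y/3\le16y$ and $\sqrt{\log(16y)}\le\sqrt{\log y}+2\sqrt{\log2}$. So the claim holds even with $\sqrt8$ in place of $24$. ∎

For $k=2$ this is SLW's Corollary F.6. For $k=1$ it implies their Theorem F.5, which uses the larger value of $\beta_{\rm DRO}$ at $\eta_{\min}$.

*Proof of Theorem 2.1.* Restrict the infimum in (3) to $\boldsymbol\epsilon=0$, which leaves every pair $(\lambda,\eta)$ available. Put $C=L(2L+M)$. The first entry of $\kappa$ gives
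$$\beta_\psi\le\frac{2L^2\eta+LM\sqrt{\lambda\eta}}{\lambda\eta n}\le\frac{C(\lambda+\eta)}{\lambda\eta n}.$$
Since $\beta_\psi\le2M$, we have $\beta_\psi\le\sqrt{2M\beta_\psi}$ and $\sigma_\psi\le M/\sqrt n+2\sqrt{M\beta_\psi}$. Using $x\ge1$ and then the AM–GM inequality,
$$\beta_\psi+\sigma_\psi\sqrt{2x}\le M\sqrt{\frac{2x}n}+6\sqrt{M\beta_\psi x}\le M\sqrt{\frac{2x}n}+\lambda+\eta+\frac{9MCx}{\lambda\eta n}.$$
Substitute this into (3). ∎

### A.5 Extension to Tunable Radii (Bi-HDRO)

Theorem A.5 already allows $k=G+2$, so it remains only to exhibit $\rho$. The hypotheses of SLW's Lemma F.9 bound the change in the robust loss and in its gradient as the radius varies. Thus moving $\epsilon_g$ to $\epsilon_g'$ changes $F_g$ by a function that is bounded by $L_\epsilon|\epsilon_g-\epsilon_g'|$ and is $C_\epsilon|\epsilon_g-\epsilon_g'|$-Lipschitz in $W$.

In the proof of Corollary A.2(b), this adds $C_\epsilon\|\boldsymbol\epsilon-\boldsymbol\epsilon'\|$ to $\alpha$ and $L_\epsilon\|\boldsymbol\epsilon-\boldsymbol\epsilon'\|$ to $\gamma$. Lemma A.1 then gives SLW's constant
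$$\rho=\frac L{\lambda_{\min}^2}+\frac{GLM}{\lambda_{\min}\eta_{\min}^2}+\frac{C_\epsilon}{\lambda_{\min}}+\frac{\sqrt G\,LL_\epsilon}{\lambda_{\min}\eta_{\min}}.$$

### A.6 Helpful Facts

**(H1) Minimax Theorem** (Sion, 1958). A continuous convex–concave function on a product of nonempty compact convex subsets of Euclidean spaces has a saddle point.

**(H2) Quadratic Growth.** If $v_0$ minimizes a $\lambda$-strongly convex function $\phi$ on a convex set, then $\phi(v)-\phi(v_0)\ge\frac\lambda2\|v-v_0\|^2$ on that set. Indeed,
$$\phi(v_0)\le\phi\big((1-t)v_0+tv\big)\le(1-t)\phi(v_0)+t\phi(v)-\tfrac\lambda2t(1-t)\|v-v_0\|^2.$$
Subtract $\phi(v_0)$, divide by $t$ and let $t\downarrow0$. The concave case follows by changing signs.

**(H3) McDiarmid's Inequality** (Boucheron et al., 2013, Theorem 6.2 and its proof). Let $Z$ be a function of $m$ independent variables that changes by at most $c$ when one of them is replaced. Then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2mc^2/8}$ for $t>0$.

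**(H4) Mean and Tail Bounds.** Suppose that $N\ge1$ and $\mathbb Ee^{tZ}\le Ne^{ta+t^2\sigma^2/2}$ for all $t>0$. Jensen's and Markov's inequalities, optimized over $t$, give
$$\mathbb EZ\le a+\sigma\sqrt{2\log N},\qquad\Pr\Big(Z>a+\sigma\sqrt{2(\log N+x)}\Big)\le e^{-x}.$$
Hoeffding's inequality, as used above, is (H3) and (H4) with $N=1$, applied to an average of independent variables in $[-M,M]$.
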